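\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newcommand{\N}{\,\mathsf N}
\newcommand{\B}{\,\mathsf B}
\newcommand{\z}{\mathbf 0}
\newcommand{\suc}{\mathbf S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\num}[1]{\underline{#1}}
\newcommand{\quo}[1]{\ulcorner #1\urcorner}
\newcommand{\hs}{\triangleright}
\newcommand{\eqv}{\dashv\vdash}
\newcommand{\ev}{\Downarrow}
\newcommand{\false}{\z=\num 1}
\newcommand{\chk}{\mathit{chk}}
\newcommand{\Chk}{\mathit{Chk}}
\newcommand{\Con}{\mathit{Con}_{\chk}}
\newcommand{\cas}{\mathit{case}}
\newcommand{\both}{\Leftrightarrow}
\newcommand{\gives}{\Rightarrow}

\title{Self-Verifying Checkers in Grounded Arithmetic}
\author{Claude}
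\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ford proved G\"odel's second theorem for Reflective Grounded Arithmetic (RGA), a paracomplete arithmetic of programs, and for every consistent extension whose proof checker meets certain derivability conditions and is provably decided. This paper determines how far the decidedness requirement can be relaxed. First, it cannot be dropped, even for RGA itself. RGA has a checker that accepts exactly RGA's proofs and meets all of Ford's other conditions, including L\"ob's conditions read as entailments, and RGA derives the consistency sentence of that checker. The checker is not an arithmetical formula: it calls an evaluator for an idempotent interpretation of RGA in itself. Second, Ford's theorem extends to $\Sigma_1$ checkers and fails for $\Pi_1$ checkers. Some arithmetically sound, recursively enumerable extension of RGA has a $\Pi_1$ checker that accepts exactly the extension's proofs, meets all the other conditions, and has a derivable consistency sentence. The extension can contain any prescribed recursively enumerable set of true $\Pi_1$ sentences. Both checkers are nonstandard, and neither result concerns the usual consistency sentence.
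\end{abstract}

\section{Introduction}

In classical and in intuitionistic arithmetic, L\"ob's derivability conditions~\cite{lob} are all that the second incompleteness theorem asks of a provability predicate. The predicate may have any logical complexity. A device that lets Peano arithmetic (PA) prove a version of its own consistency must therefore give up one of the conditions. This paper shows that an arithmetic with truth-value gaps can keep them all, and it locates the complexity at which this becomes possible.

The setting is Reflective Grounded Arithmetic, or RGA. Its formulas are untyped programs, its connectives are those of strong Kleene logic, and it has induction for every formula. Reductio on a hypothesis $A$ is not available in general, but it is when $A$ is \emph{decided}, meaning that $A\lor\neg A$ is derivable. Ford~\cite{ford} showed that G\"odel's argument works in RGA once the derivability conditions are read as entailments. He then abstracted the argument into a list of \emph{G\"odel conditions} on a system and a proof checker $\chk(p,c)$, leaving open whether the list is minimal.

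One of these conditions, S3, is vacuous classically. It asks the system to decide $\chk(p,c)$ at variable numbers $p$ and $c$. It is natural to hope that a better proof would remove S3 and so recover the generality of L\"ob's theorem. No such proof exists.

\paragraph{Takeaways.}
Call a checker \emph{exact} if, at numerals and codes, it provably accepts the system's proofs and provably rejects everything else. Call it a \emph{L\"ob checker} if it meets all of Ford's conditions on checkers, the optional ones included, with the possible exception of S3. Write $\boxdot A$ for $\exists q.\,\chk(q,\quo A)$ and $\Con$ for $\forall q.\,\neg\chk(q,\quo{\false})$.

\begin{enumerate}
\item[(a)] \emph{RGA derives $\Con$ for an exact L\"ob checker} (Theorem~\ref{thm:rga}). It also derives $\boxdot A\vdash A$ for every arithmetical sentence $A$. No axiom or symbol is added to RGA. The checker contains an evaluator and is not an arithmetical formula.
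\item[(b)] \emph{S3 can be relaxed to ``the checker is $\Sigma_1$'', and not to ``the checker is $\Pi_1$''} (Theorems~\ref{thm:pos} and~\ref{thm:pi}). The counterexample is an arithmetically sound r.e.\ extension of RGA that derives $\Con$ for an exact $\Pi_1$ L\"ob checker. Its provability predicate is thus $\Sigma_2$, like Feferman's. The extension can contain any prescribed r.e.\ set of true $\Pi_1$ sentences.
\item[(c)] \emph{One form of the second theorem needs only D1} (Theorem~\ref{thm:sentence}). Both examples derive the entailment $\boxdot A,\boxdot\neg A\vdash\false$ for all $A$. No consistent r.e.\ extension of RGA with the disjunction property derives all the sentences $\neg{\boxdot A}\lor\neg{\boxdot\neg A}$ for a checker that meets D1.
\end{enumerate}

\begin{table}[t]
\centering
\begin{tabular}{llllll}
\hline
provability predicate & system & form & D2 & D3 & consistency derivable\\
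\hline
standard & PA, RGA & $\Sigma_1$ & yes & yes & no\\
Mostowski~\cite{mostowski} & PA & $\Sigma_1$ & no & yes & yes\\
Feferman~\cite{feferman} & PA & $\Sigma_2$ & yes & no & yes\\
Theorem~\ref{thm:rga} & RGA & with an evaluator & yes & yes & yes\\
Theorem~\ref{thm:pi} & an extension of RGA & $\Sigma_2$ & yes & yes & yes\\
\hline
\end{tabular}
\caption{Five provability predicates, all meeting D1. Over RGA, D2 and D3 are entailments.}
\label{tab:compare}
\end{table}

\paragraph{Kinds of claim.}
The results are theorems about derivability in the calculus of \S\ref{sec:rga} and its extensions. They are proved on paper and have not been mechanized. As in~\cite{ford}, the derivability conditions are schemata, with one instance for each choice of sentences. Ford's theorem that RGA does not derive its usual consistency sentence is unaffected.

\paragraph{What is new.}
Table~\ref{tab:compare} compares the two examples with the classical ones. In a theory with a primitive transparent truth predicate, ``provable and true'' is a familiar way to obtain the conditions as entailments. RGA has no such primitive. The work in~(a) is to define a substitute, by interpreting RGA idempotently in the terms generated by finitely many combinators. The work in~(b) is to replace truth by a single universal quantifier. The positive half of~(b) is a small variation on Ford's proof, and~(c) is an application of computable inseparability. Section~\ref{sec:related} credits the tools.

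\paragraph{Outline.}
Section~\ref{sec:bg} fixes the calculus and the conditions, and Section~\ref{sec:pos} proves the positive results. Sections~\ref{sec:interp} and~\ref{sec:self} prove~(a). Sections~\ref{sec:trees} and~\ref{sec:pi}, which do not depend on those two, construct the example in~(b).

\section{Background}
\label{sec:bg}

\subsection{Reflective Grounded Arithmetic}
\label{sec:rga}

Terms are built from variables and the constants $\bot,\z,\cR,\cA$ by $\lambda$-abstraction and five \emph{operators}: the unary $\suc$ and $\neg$, and the binary $=$, $\lor$ and application. Formulas are terms, and sentences are closed terms. The numeral $\num n$ is $\suc^n\z$, and $\quo t$ stands both for the code of $t$ and for the numeral of that code. The abbreviations are
\begin{gather*}
a\N:=(a=a),\qquad a\B:=a\lor\neg a,\qquad a\ne b:=\neg(a=b),\qquad a\land b:=\neg(\neg a\lor\neg b),\\
a\to b:=\neg a\lor b,\qquad \forall x.\,b:=\cA(\lambda x.\,b),\qquad \exists x.\,b:=\neg\forall x.\,\neg b.
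\end{gather*}
Ford's syntax also contains ill-formed expressions, which have codes but play no part in derivations. Here ``term'' means a well-formed term unless the text says otherwise.

The \emph{head step} $\hs$ is the least relation such that
\[
(\lambda x.\,b)\,a\hs b[a/x],\qquad \cR\,g\,h\,\z\hs g,\qquad \cR\,g\,h\,\num{n+1}\hs h\,\num n\,(\cR\,g\,h\,\num n),
\]
and $t\hs t'$ implies $t\,a\hs t'\,a$. It is closed under substitution. Ford computes with these steps in~\cite[Appendix~B]{ford} without restating a definition, and this paper takes the one just given. Table~\ref{tab:rules} lists the rules for sequents $\Gamma\vdash c$, where $\Gamma$ is a finite set. They are the rules of the locale \textsf{gcalc} of~\cite[Definition~6.1]{ford}, written with named variables, omitting two that only unfold $a\N$.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lp{0.8\linewidth}}
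\hline
structure & hypothesis; weakening; cut; substitution for a variable throughout a sequent\\
truth values & $a\both a=\num1$;\quad $\neg a\both a=\z$;\quad $a\both\neg\neg a$\\
explosion & $a,\neg a\gives c$;\quad $\bot\N\gives c$\\
disjunction & $a\gives a\lor b$;\quad $b\gives a\lor b$;\quad $\neg a,\neg b\both\neg(a\lor b)$;\quad $a\lor b,[a\vdash c],[b\vdash c]\gives c$\\
equality & $a=b\gives b=a$;\quad $a\ne b\gives b\ne a$;\newline $a\N,b\N\gives(a=b)\B$;\quad $(a=b)\B\gives a\N\land b\N$\\
replacement & $a=b,\ p[a/x]\gives p[b/x]$\\
numbers & $\z\N$;\quad $a\N\both\suc a\N$;\quad $a\N\gives\suc a\ne\z$;\newline $a\ne b\both\suc a\ne\suc b$;\quad $\suc a=\suc b\gives a=b$\\
induction & $c[\z/x],\ [x\N,c\vdash c[\suc x/x]],\ a\N\gives c[a/x]$\quad ($x$ not free in $\Gamma$)\\
conversion & for $c\hs c'$:\quad $c\both c'$;\quad $\neg c\gives\neg c'$;\quad $c'\N\gives c=c'$\\
recursor & $m\N,\ h\,m\,(\cR\,g\,h\,m)\N\gives\cR\,g\,h\,(\suc m)=h\,m\,(\cR\,g\,h\,m)$\\
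quantifier & $[x\N\vdash f\,x]\gives\cA f$;\quad $\cA f,\,a\N\gives f\,a$;\quad $\neg(f\,a),\,a\N\gives\neg\cA f$;\newline $\neg\cA f,\ [x\N,\neg(f\,x)\vdash c]\gives c$\quad ($x$ not free in $\Gamma,f,c$)\\
\hline
\end{tabular}
\caption{The rules of RGA. The sign $\gives$ separates premises from conclusion, and $\both$ gives rules in both directions. All share a context $\Gamma$, to which a bracketed premise adds hypotheses.}
\label{tab:rules}
\end{table}

Write $a\eqv b$ for entailment in both directions. Write $a\simeq b$ when $a\eqv b$ and $\neg a\eqv\neg b$.

\begin{lem}
\label{lem:conv}
If $c\hs^*c'$, then $c\simeq c'$ and $c'\N\vdash c=c'$. If $\vdash a=b$, then $p[a/x]\simeq p[b/x]$.
\end{lem}

\begin{proof}
By symmetry and replacement, equality is transitive and $a=b$ entails $a\N$ and $b\N$. So the third conversion rule can be iterated backwards along a reduction, which gives $c'\N\vdash c=c'$. The only direction of $c\simeq c'$ that the rules do not give directly is $\neg c'\vdash\neg c$. For that direction, pass through $c'=\z$, $c=c'$ and $c=\z$. The last claim is replacement in $p$ and in $\neg p$.
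\end{proof}

The usual introduction and elimination rules for $\land$, $\forall$ and $\exists$ follow, with $\mathsf N$ premises for witnesses and $\mathsf N$ hypotheses for eigenvariables. So do modus ponens and $\false\vdash c$. None of these needs a decided formula.

\subsection{Arithmetic inside RGA}

A statement holds \emph{at numbers} if it is derivable under the hypotheses $x\N$ for its free variables. The \emph{PR terms} form the least class that contains the variables, $\z$ and $\suc x$, is closed under substitution, and contains $F$ whenever RGA derives at numbers either $F=G$, or both
\[
F(\vec x,\z)=G(\vec x)\quad\text{and}\quad F(\vec x,\suc y)=H(\vec x,y,F(\vec x,y)),
\]
for members $G,H$ of the class. Every primitive recursive function has a PR term: induction and the recursor rule show that $\cR\,G\,(\lambda y\,w.\,H)\,y$ is a number and satisfies the two equations.

A \emph{PR formula} is built by $\neg$ and $\lor$ from equations between PR terms. It is decided at numbers, so ordinary quantifier-free arithmetic is available for such formulas. Its numeral instances are derivable when true and refutable when false. \emph{Arithmetical} formulas are built from PR formulas by $\neg$, $\lor$ and $\forall$, and truth for them has its ordinary meaning. For a PR formula $D$, the formula $\exists z.\,D$ is $\Sigma_1$ and $\forall z.\,D$ is $\Pi_1$.

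Turing's combinator $\Theta=(\lambda x f.\,f(x\,x\,f))(\lambda x f.\,f(x\,x\,f))$ satisfies $\Theta F\hs^*F(\Theta F)$. Define, with $j$ and $w$ fresh,
\[
\cas(i;t_0):=t_0,\qquad \cas(i;t_0,\dots,t_m):=\cR\,t_0\,(\lambda j\,w.\,\cas(j;t_1,\dots,t_m))\,i .
\]
Then $\cas(\num k;t_0,\dots,t_m)\hs^*t_k$ for $k\le m$. The next lemma is the standard search argument, which Ford also uses.

\begin{lem}
\label{lem:search}
For a PR formula $D(z)$ with only $z$ free there is a closed term $\mu D$ with $\exists z.\,D\vdash\mu D\N\land D(\mu D)$.
\end{lem}

\begin{proof}
Let $s=\Theta(\lambda r\,z.\,\cas(D(z);r(\suc z),z))$, and let $Q(t)$ be $t\N\land D(t)$. Assume $z\N$. By Lemma~\ref{lem:conv} and replacement, $D(z)$ gives $s\,z=z$, while $\neg D(z)$ and $s(\suc z)\N$ give $s\,z=s(\suc z)$. Since $D(z)$ is decided, each of $D(z)$ and $Q(s(\suc z))$ entails $Q(s\,z)$. These two entailments give the base and the step of an induction on $j$ for
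\[
\forall z.\,\bigl(\neg D(z+j)\lor Q(s\,z)\bigr),
\]
where the step uses $\suc z+j=z+\suc j$. Take $z=\z$ and let $j$ be a witness of $D$. This gives $Q(s\,\z)$, so $\mu D=s\,\z$ works.
\end{proof}

\subsection{The G\"odel conditions}

An \emph{extension} of RGA is a relation $\vdash$ on the same language that is closed under Table~\ref{tab:rules}, has well-formed conclusions and ignores ill-formed hypotheses~\cite[Definition~6.1]{ford}. It is \emph{consistent} if $\nvdash\false$. In this paper a \emph{checker} is a term $\chk(p,c)$ whose free variables are exactly $p$ and $c$. Such a checker automatically meets Ford's conditions S1 and S2, which concern substitution and well-formedness.

Write $A_1,A_2\leadsto B$ if there is a map $T$ on terms with the following property. Whenever a context derives
\[
u\N,\qquad v\N,\qquad \chk(u,\quo{A_1}),\qquad \chk(v,\quo{A_2}),
\]
it derives $T(u,v)\N$ and $\chk(T(u,v),\quo B)$. Define $A\leadsto B$ in the same way with one input. By the rules for $\exists$, $A_1,A_2\leadsto B$ implies $\boxdot A_1,\boxdot A_2\vdash\boxdot B$. The remaining conditions of~\cite[\S6.2]{ford} are these.
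\begin{center}
\begin{tabular}{ll@{\qquad}ll}
S3 & $p\N,c\N\vdash\chk(p,c)\B$ & D1 & $\vdash A$ implies $\vdash\chk(\num k,\quo A)$ for some $k$\\
NEC & $A\vdash B$ implies $A\leadsto B$ & NEC2 & $A_1,A_2\vdash B$ implies $A_1,A_2\leadsto B$\\
D3 & $A\leadsto\boxdot A$ & D2 & $A\to B,\,A\leadsto B$\\
EXPL & $A,\neg A\leadsto\false$ & EXF & $\false\leadsto A$
\end{tabular}
\end{center}
D2 and EXF concern well-formed terms only, and the other conditions cover ill-formed ones as well. Ford's theorem says that a consistent extension with S3, D1, NEC, D3 and EXPL does not derive $\Con$~\cite[Theorem~6.9]{ford}.

\begin{defi}
A \emph{L\"ob checker} meets D1, D2, D3, NEC, NEC2, EXPL and EXF. Given a coding of the system's proofs, a checker is \emph{exact} if, for every number $p$ and term $A$, the system derives $\chk(\num p,\quo A)$ when $p$ codes a proof of $\emptyset\vdash A$, and derives $\neg\chk(\num p,\quo A)$ otherwise.
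\end{defi}

\begin{lem}
\label{lem:crit}
An exact checker is a L\"ob checker if it meets NEC2 and D3 at well-formed terms and $\vdash\neg\chk(p,\quo A)$ for every ill-formed $A$.
\end{lem}

\begin{proof}
Exactness gives D1. At well-formed terms, NEC, EXPL, D2 and EXF are instances of NEC2. An acceptance at an ill-formed code yields every conclusion by explosion.
\end{proof}

This paper uses two further results of~\cite{ford}. First, RGA is consistent and has the \emph{disjunction property}: $\vdash a\lor b$ implies $\vdash a$ or $\vdash b$ (\S2.1 and Theorem~4.1 there). Second, RGA's standard checker $\Chk$ is an exact L\"ob checker (\S3.3 and Theorem~6.14). It is also a PR formula, being a conjunction of tests on compiled primitive recursive functions and the predecessor (Appendix~B). Write $\Pr(c)$ for $\exists q.\,\Chk(q,c)$ and $\Box A$ for $\Pr(\quo A)$.

\section{Where the second theorem survives}
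\label{sec:pos}

An extension is closed under \emph{Markov's rule} if $x\N,\pi(x)\vdash\false$ implies $x\N\vdash\neg\pi(x)$ for every $\Pi_1$ formula $\pi(x)$.

\begin{thm}
\label{thm:pos}
Let a consistent extension of RGA have a checker that meets D1, NEC, D3 and EXPL. Then $\nvdash\Con$ in each of the following cases.
\begin{enumerate}
\item The checker is $\Sigma_1$.
\item The checker is $\Pi_1$ and the extension is closed under Markov's rule.
\end{enumerate}
\end{thm}

\begin{proof}
Diagonalization gives a closed PR term $s$ and a sentence $G=\forall q.\,\neg\chk(q,s)$ with $\vdash s=\quo G$. Replacement gives $\boxdot G\vdash\neg G$. Hence $\boxdot G\vdash\boxdot\neg G$ by D3 and NEC. EXPL then gives $\boxdot G\vdash\boxdot(\false)$, and this conclusion is $\neg\Con$. Suppose $\vdash\Con$. Then
\begin{equation}
\label{eq:absurd}
q\N,\ \chk(q,\quo G)\vdash\false .
\end{equation}
In both cases $q\N\vdash\neg\chk(q,\quo G)$ follows. In case~2 this is Markov's rule. In case~1, write $\chk(q,\quo G)$ as $\exists z.\,D$. Then $q\N,z\N,D\vdash\false$, and a split on the decided $D$ gives $q\N,z\N\vdash\neg D$. Introduce $\forall z$ and a double negation.

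Now $\forall$-introduction and replacement give $\vdash G$. By D1 some $\chk(\num k,\quo G)$ is derivable, and \eqref{eq:absurd} contradicts consistency.
\end{proof}

So a counterexample must derive \eqref{eq:absurd} and be unable to turn it into a negation. The next theorem limits what a counterexample can achieve.

\begin{thm}
\label{thm:sentence}
Let an extension of RGA be consistent and r.e.\ and have the disjunction property, and let its checker meet D1. Then $\nvdash\neg{\boxdot A}\lor\neg{\boxdot\neg A}$ for some $\Sigma_1$ sentence $A$.
\end{thm}

\begin{proof}
Let $X$ and $Y$ be computably inseparable r.e.\ sets. Let $A_n$ say that at some stage $n$ has entered $X$ and has not entered $Y$. By Rosser's case distinction on the stage, RGA derives $A_n$ for $n\in X$ and $\neg A_n$ for $n\in Y$.

If all the disjunctions were derivable, a proof search would find a derivable disjunct for each $A_n$. D1 and consistency exclude the left disjunct when $n\in X$ and the right one when $n\in Y$. The search would therefore separate $X$ from $Y$.
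\end{proof}

\section{An idempotent interpretation of RGA in itself}
\label{sec:interp}

An ordinary self-interpreter recovers a term from its code up to $\beta$-equality. That is too weak here, because RGA converts only at the head and the terms of interest may have no value. This section translates every term into a form that an evaluator can rebuild symbol for symbol. The translation must also fix its own image, since D3 will apply the evaluator to itself.

\subsection{Lifting abstractions}

A term is \emph{flat} if it is built by operators from variables, constants and closed abstractions. A \emph{skeleton} is a term $\sigma(x_1,\dots,x_n,y)$, with $n\ge0$, built by operators from these variables alone, such that
\begin{itemize}
\item $x_1,\dots,x_n$ occur once each, in this order, and
\item every subterm other than an $x_i$ contains $y$.
\end{itemize}
For a flat $M$ and a variable $y$ there is exactly one way to write $M=\sigma(M_1,\dots,M_n,y)$ with $\sigma$ a skeleton and $y$ free in no $M_i$. The $M_i$ are the maximal subterms of $M$ in which $y$ is not free, and they are flat.

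\begin{defi}
A \emph{scheme} $C$ assigns to each skeleton $\sigma$ a flat term $C_\sigma(x_1,\dots,x_n)$, with exactly these free variables, such that $C_\sigma\,y\hs^*\sigma$. For $M$ decomposed as above, put $[y]M:=C_\sigma(M_1,\dots,M_n)$. The \emph{translation} $t\mapsto t^C$ fixes variables and constants, commutes with the operators, and sends $\lambda y.\,t$ to $[y]t^C$.
\end{defi}

The term $t^C$ is flat and has the same free variables as $t$.

\begin{lem}
\label{lem:lift}
For every scheme $C$:
\begin{enumerate}
\item $(t[s/x])^C=t^C[s^C/x]$;
\item $t\hs t'$ implies $t^C\hs^*t'^C$;
\item if RGA derives $\Gamma\vdash c$, then it derives $\Gamma^C\vdash c^C$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Let $M$ and $M'$ be flat, with $y\ne x$ and $y$ not free in $M'$. Substituting $M'$ for $x$ changes the parts $M_i$ of $M$ and leaves its skeleton alone. So $([y]M)[M'/x]=[y](M[M'/x])$. The claim follows by induction on $t$.

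(2) Since $\hs$ is closed under substitution, $([y]M)\,M'\hs^*M[M'/y]$. With (1), this handles a $\beta$-step. The translation fixes numerals, so it takes a recursor step to a recursor step. It also commutes with application.

(3) No rule of Table~\ref{tab:rules} displays an abstraction. By (1) and the preservation of free variables, an instance of any rule other than conversion translates to an instance of the same rule. The translation of a conversion is derivable by (2) and Lemma~\ref{lem:conv}.
\end{proof}

\subsection{A finite basis}

\begin{thm}
\label{thm:idem}
There are a finite set $\mathcal B$ of closed abstractions and a scheme, with translation $t\mapsto t^\circ$, that have the following properties. Let $\cT$ be the set of terms built by operators from variables, constants and members of $\mathcal B$. Then $t^\circ\in\cT$ for every term $t$, and $M^\circ=M$ for every $M\in\cT$. The translation is primitive recursive on codes.
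\end{thm}

\begin{proof}
Let $\eta$ be the skeleton $x_1\,y$, and put $\Lambda_\sigma:=\lambda x_1\dots x_n\,y.\,\sigma$. One scheme $L$ is given by $L_\eta=x_1$ and by $L_\sigma=\Lambda_\sigma\,x_1\cdots x_n$ for $\sigma\ne\eta$. It uses infinitely many combinators $\Lambda_\sigma$. To simulate them with finitely many, take the following eight closed terms, where $o$ ranges over the unary operators and $\star$ over the binary ones:
\begin{gather*}
\mathit{var}=\lambda y\,k.\,k\,y,\qquad \mathit{par}=\lambda x\,y\,k.\,k\,x,\qquad \mathit{run}=\lambda p\,y.\,p\,y\,(\lambda u.\,u),\\
\mathit{un}_o=\lambda p\,y\,k.\,p\,y\,(\lambda u.\,k\,(o\,u)),\qquad
\mathit{bin}_\star=\lambda p\,q\,y\,k.\,p\,y\,(\lambda u.\,q\,y\,(\lambda v.\,k\,(u\star v))).
\end{gather*}
For the subterms of a skeleton define
\[
\langle y\rangle=\mathit{var},\qquad \langle x_i\rangle=\mathit{par}\,x_i,\qquad \langle o\,\tau\rangle=\mathit{un}_o\langle\tau\rangle,\qquad \langle\tau\star\tau'\rangle=\mathit{bin}_\star\langle\tau\rangle\langle\tau'\rangle .
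\]
Induction on $\tau$ gives $\langle\tau\rangle\,y\,k\hs^*k\,\tau$ for every term $k$. The binary case is
\[
\langle\tau\star\tau'\rangle\,y\,k\hs^*\langle\tau\rangle\,y\,\bigl(\lambda u.\,\langle\tau'\rangle\,y\,(\lambda v.\,k(u\star v))\bigr)\hs^*\langle\tau'\rangle\,y\,(\lambda v.\,k(\tau\star v))\hs^*k(\tau\star\tau').
\]
Hence $\mathit{run}\,\langle\sigma\rangle\,y\hs^*\sigma$. Since $\sigma^L=\sigma$, Lemma~\ref{lem:lift}(2) gives $(\mathit{run}\,\langle\sigma\rangle)^L\,y\hs^*\sigma$.

The $L$-translations of the eight terms are built by operators from finitely many $\Lambda_\tau$, all with $\tau\ne\eta$. Let $\mathcal B$ be the set of these, and let $\circ$ be the translation of the scheme
\[
C_\sigma=\begin{cases}
x_1&\text{if }\sigma=\eta,\\
\Lambda_\sigma\,x_1\cdots x_n&\text{if }\Lambda_\sigma\in\mathcal B,\\
(\mathit{run}\,\langle\sigma\rangle)^L&\text{otherwise.}
\end{cases}
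\]
Every $C_\sigma$ lies in $\cT$, and so do the parts $M_i$ of any $M\in\cT$. By induction, $t^\circ\in\cT$.

It remains to show that $\circ$ fixes each $\Lambda_\sigma\in\mathcal B$. The innermost abstraction $\lambda y.\,\sigma$ translates to $\Lambda_\sigma\,x_1\cdots x_n$. With respect to $x_n$ this term has skeleton $\eta$, so abstracting $x_n$ deletes the last argument. The same happens for $x_{n-1},\dots,x_1$, which leaves $\Lambda_\sigma$. Finally, the translation is a structural recursion whose steps are primitive recursive operations on syntax.
\end{proof}

\subsection{The evaluator}

For a term $t$, obtain $t^\flat$ by substituting $\z$ for all free variables and then applying $\circ$. For an ill-formed $t$, let $t^\flat$ be $\false$. So $t^\flat$ is always a closed member of $\cT$. By substitution and Lemma~\ref{lem:lift}(3), for well-formed terms,
\begin{equation}
\label{eq:flat}
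\Gamma\vdash c\quad\text{implies}\quad\Gamma^\flat\vdash c^\flat .
\end{equation}
Let $\mathit{tr}(c)$ be a PR term that maps $\quo t$ to $\quo{t^\flat}$.

\begin{thm}
\label{thm:eval}
There is a term $E(c)$, with only $c$ free, such that $E(\quo t)\simeq t^\flat$ in RGA for every $t$, well formed or not.
\end{thm}

\begin{proof}
The closed members of $\cT$ are generated by the five operators from finitely many leaves $c_1,\dots,c_m$, namely the constants and the members of $\mathcal B$. Let $\mathit{tag}$, $l$ and $r$ be PR terms that read, from the code of such a term, which leaf or operator is at its root and the codes of its immediate subterms. Put
\[
\mathit{build}:=\Theta\bigl(\lambda b\,n\,k.\,\cas(\mathit{tag}(n);\dots)\bigr),
\]
where the branch for a leaf $c_i$ is $k\,c_i$, and the branches for the operators are
\[
b\,l(n)\,(\lambda u.\,k\,(o\,u))\qquad\text{and}\qquad b\,l(n)\,\bigl(\lambda u.\,b\,r(n)\,(\lambda v.\,k\,(u\star v))\bigr).
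\]
The claim is that $\mathit{build}\,\quo M\,k\simeq k\,M$ for every closed $M\in\cT$ and every term $k$. The proof is by induction on $M$. Unfold $\mathit{build}$ by head steps, replace $\mathit{tag}(\quo M)$, $l(\quo M)$ and $r(\quo M)$ by their numerals, and select the branch by head steps. By Lemma~\ref{lem:conv}, each of these moves preserves $\simeq$. For a leaf this proves the claim. For $M=M_1\star M_2$, two uses of the induction hypothesis, each followed by a $\beta$-step, give
\[
\mathit{build}\,\quo{M_1}\,\bigl(\lambda u.\,\mathit{build}\,\quo{M_2}\,(\lambda v.\,k(u\star v))\bigr)\simeq\mathit{build}\,\quo{M_2}\,(\lambda v.\,k(M_1\star v))\simeq k\,M .
\]
The unary case needs one use. Take $E(c):=\mathit{build}\,\mathit{tr}(c)\,(\lambda u.\,u)$.
\end{proof}

\subsection{Arithmetic is preserved}

\begin{lem}
\label{lem:arith}
At numbers, RGA derives $F=F^\circ$ for every PR term $F$, and $A\simeq A^\circ$ for every arithmetical formula $A$.
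\end{lem}

\begin{proof}
Induct on the generation of $F$. The initial terms are fixed by $\circ$, and substitution is handled by Lemma~\ref{lem:lift}(1) and replacement. By Lemma~\ref{lem:lift}(3), $F^\circ$ satisfies the translated defining equations of $F$. For an explicit definition this gives $F=G=G^\circ=F^\circ$. For a recursion, use RGA's induction on $y$ with the formula $F(\vec x,y)=F^\circ(\vec x,y)$. The base is as before, and the step is
\[
F(\vec x,\suc y)=H(\vec x,y,F(\vec x,y))=H^\circ(\vec x,y,F^\circ(\vec x,y))=F^\circ(\vec x,\suc y).
\]

Now induct on $A$. Equations follow by replacement, and $\simeq$ is preserved by $\neg$ and $\lor$. Let $A=\cA f$ with $f=\lambda z.\,A_0$, so that $A^\circ=\cA f^\circ$. We have $f\,z\hs A_0$ and $f^\circ z\hs^*A_0^\circ$, and hence $f\,z\simeq f^\circ z$ at numbers. The four quantifier rules give $\cA f\simeq\cA f^\circ$.
\end{proof}

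\section{A self-verifying checker for RGA}
\label{sec:self}

\begin{thm}
\label{thm:rga}
The term
\[
\chk(p,c):=\Chk(p,c)\land\Pr(\mathit{tr}(c))\land E(c)
\]
is an exact L\"ob checker for RGA, with the same proof codes as $\Chk$. Moreover, in RGA:
\begin{enumerate}
\item $\vdash\Con$;
\item $\boxdot A,\boxdot\neg A\vdash\false$ for every term $A$;
\item $\boxdot A\vdash A$ for every arithmetical sentence $A$.
\end{enumerate}
\end{thm}

\begin{proof}
By Theorem~\ref{thm:eval},
\begin{equation}
\label{eq:unfold}
\chk(p,\quo A)\eqv\Chk(p,\quo A)\land\Box(A^\flat)\land A^\flat,\qquad
\boxdot A\eqv\Box A\land\Box(A^\flat)\land A^\flat .
\end{equation}
If $A$ is ill formed or is $\false$, then $A^\flat$ is $\false$. So RGA refutes $E(\quo A)$, and with it $\chk(p,\quo A)$. This gives part~1 and the last hypothesis of Lemma~\ref{lem:crit}. The other hypotheses of that lemma are checked next.

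\emph{Exactness.} If $p$ does not code a proof of $A$, RGA refutes the first conjunct. If it does, RGA derives the first conjunct, derives $A^\flat$ by \eqref{eq:flat}, and derives $\Box(A^\flat)$ by D1 for $\Chk$.

\emph{NEC2.} Let $A_1,A_2\vdash B$, and let $T$ be the map that NEC2 for $\Chk$ supplies. It yields $T(u,v)\N$ and $\Chk(T(u,v),\quo B)$. By \eqref{eq:flat}, $A_1^\flat,A_2^\flat\vdash B^\flat$, and therefore $\Box(A_1^\flat),\Box(A_2^\flat)\vdash\Box(B^\flat)$. By \eqref{eq:unfold}, the same $T$ works for $\chk$.

\emph{D3.} Put $H=\boxdot A$ and $K=\Box A\land\Box(A^\flat)\land A^\flat$, so that $H\eqv K$. The first two conjuncts of $K$ are arithmetical sentences. The third lies in $\cT$ and is therefore fixed by $\circ$. So Lemma~\ref{lem:arith} gives $K\eqv K^\circ$. Lemma~\ref{lem:lift}(3) gives $K^\circ\eqv H^\circ$, and $H^\circ=H^\flat$ because $H$ is closed. Thus
\[
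H\eqv K\eqv H^\flat .
\]
By D3 for $\Chk$, $K$ entails $\Box\Box A$ and $\Box\Box(A^\flat)$. It also has $\Box(A^\flat)$ as a conjunct. So $K$ entails the $\Box$ of each of its three conjuncts, and two uses of NEC2 for $\Chk$ give $K\vdash\Box K$. With NEC for $\Chk$,
\[
H\vdash\Box H\land\Box(H^\flat)\land H^\flat .
\]
Let $T(v)$ be the closed term $\mu D$ of Lemma~\ref{lem:search} for $D(q)=\Chk(q,\quo H)$. A context that derives $v\N$ and $\chk(v,\quo A)$ derives $H$. It then derives $T(v)\N$ and, by \eqref{eq:unfold}, $\chk(T(v),\quo H)$.

Lemma~\ref{lem:crit} now applies. Part~2 is EXPL together with part~1. Part~3 follows from \eqref{eq:unfold} and Lemma~\ref{lem:arith}.
\end{proof}

By Ford's theorem this checker fails S3, although exactness decides each instance $\chk(\num p,\quo A)$. The reason can be seen at its G\"odel sentence $G$. Under the hypotheses $\Box G$ and $\Box(G^\flat)$, the sentence $G^\flat$ is a Liar. RGA can derive a contradiction from it, but cannot infer its negation.

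\section{Evaluation trees that may abort}
\label{sec:trees}

To obtain an arithmetical checker, the conjunct $E(c)$ will be replaced by the statement that the program extracted from the proof $p$ never fails. That statement has to be $\Pi_1$, so it cannot also assert that the program terminates. The extraction below therefore produces a total, well-founded object from every derivation, even one that uses false axioms.

\subsection{Trees}

A \emph{judgment} $t\ev n$ consists of a closed term and a number. The \emph{clauses} are as follows, where $\vec t$ is a possibly empty list of arguments, $i\in\{0,1\}$, and $\delta_{mn}$ is $1$ if $m=n$ and $0$ otherwise.
\begin{gather*}
\frac{}{\z\ev0}\qquad
\frac{a\ev n}{\suc a\ev n+1}\qquad
\frac{a\ev m\quad b\ev n}{(a=b)\ev\delta_{mn}}\qquad
\frac{a\ev i}{\neg a\ev1-i}\qquad
\frac{b[a/x]\,\vec t\ev n}{(\lambda x.\,b)\,a\,\vec t\ev n}\\[1ex]
\frac{a\ev1}{a\lor b\ev1}\qquad
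\frac{b\ev1}{a\lor b\ev1}\qquad
\frac{a\ev0\quad b\ev0}{a\lor b\ev0}\qquad
\frac{f\,\num k\ev1\ \text{for all }k}{\cA f\ev1}\qquad
\frac{f\,\num k\ev0}{\cA f\ev0}\\[1ex]
\frac{a\ev0\quad g\,\vec t\ev n}{\cR\,g\,h\,a\,\vec t\ev n}\qquad
\frac{a\ev k+1\quad h\,\num k\,(\cR\,g\,h\,\num k)\,\vec t\ev n}{\cR\,g\,h\,a\,\vec t\ev n}
\end{gather*}

\begin{defi}
The \emph{trees} for a judgment $J$ are numerical codes, defined inductively. One tree is a leaf labelled with $J$ and marked \emph{abort}. Any other consists of a clause instance with conclusion $J$ and trees for its premises. For the infinitary clause, those trees are given by an index of a total computable function. A tree is \emph{clean} if it contains no abort leaf.
\end{defi}

Every tree is well founded, and its nodes can be enumerated from its code. Each numeral $\num k$ has an evident clean tree for $\num k\ev k$.

\begin{lem}
\label{lem:det}
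Suppose that $t\ev n$ has a clean tree.
\begin{enumerate}
\item If $t\ev n'$ has a clean tree, then $n=n'$.
\item If the list $\vec s$ is not empty, no judgment $t\,\vec s\ev n'$ has a clean tree.
\end{enumerate}
\end{lem}

\begin{proof}
Both parts are inductions on the given tree.

(1) The head of $t$ and its number of arguments determine which construct the last clause treats. For $\lor$ and $\cA$, different results would give some premise two values. For $\cR$, the induction hypothesis shows first that the two trees agree on the value of $a$, and then that they agree on the result. The other cases are immediate.

(2) A tree for $t\,\vec s$ can end in a clause only if the tree for $t$ ends in the $\beta$-clause or a recursor clause. In that case the two trees end in the same clause, by (1) for the recursor. Apply the induction hypothesis to the last premise.
\end{proof}

An \emph{operation} from some judgments to a judgment $J$ is a computable procedure that turns trees for the former into a tree for $J$, and turns clean trees into a clean tree. The operations below are uniform in all parameters. They follow one convention: when a procedure inspects a node and finds an abort, or finds data that Lemma~\ref{lem:det} excludes for clean inputs, it returns an abort leaf for its target.

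\begin{lem}
\label{lem:repl}
Let $a$ and $b$ be closed, and let $p$ have at most $x$ free. There is an operation from $a\ev k$, $b\ev k$ and $p[a/x]\ev n$ to $p[b/x]\ev n$.
\end{lem}

\begin{proof}
Define the procedure for all $p$ at once, by the recursion theorem. Write $p=h\,\vec t$, where $h$ is not an application.

If $p=x$ and $n=k$, return the tree for $b$. In every other case with $h=x$, abort. By Lemma~\ref{lem:det}, these other cases do not arise on clean inputs.

If $h\ne x$, then $p$, $p[a/x]$ and $p[b/x]$ have the same head symbol and the same number of arguments. Each premise of the last clause for $p[a/x]$ has the form $p'[a/x]\ev n'$, with $p'$ computed from $p$ and the clause. For example, if $p=(\lambda y.\,q)\,r\,\vec t$, then $p'=q[r/y]\,\vec t$. The judgments $p'[b/x]\ev n'$ are the premises of the same clause for $p[b/x]\ev n$. Obtain trees for them by recursive calls. For the infinitary clause, return an index of the function that makes these calls.

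Induction on the third input shows that all calls terminate, that the result is a tree, and that it is clean if the inputs are.
\end{proof}

\subsection{Realizers}

An \emph{environment} $\theta$ assigns closed terms to the variables, with $\z$ assigned to all but finitely many. A \emph{realizer} of $\Gamma\vdash c$ is a program that takes an environment $\theta$ and trees for $\gamma\theta\ev1$, one for each $\gamma\in\Gamma$, and always returns a tree for $c\theta\ev1$. A realizer is \emph{clean} if its output is clean whenever its input trees are.

\begin{lem}
\label{lem:rules}
From an instance of a rule of RGA and realizers of its premises, one can compute a realizer of its conclusion. The result is clean if the given realizers are.
\end{lem}

\begin{proof}
\emph{Structure.} A hypothesis returns an input, weakening discards one, and cut composes realizers. The rule that substitutes $s$ for $x$ calls the given realizer at $\theta[x\mapsto s\theta]$.

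For the other rules, first run the realizers of the unbracketed premises. The environment is left implicit from here on. Note that a tree for $a\N\ev1$ that is not an abort leaf displays a number $k$ and a tree for $a\ev k$.

\emph{Explosion.} Abort. The premises cannot all have clean trees, by Lemma~\ref{lem:det}(1) and because no clause treats $\bot$.

\emph{Truth values, disjunction, equality, numbers.} Disjunction elimination reads which disjunct the tree uses and calls the realizer for that case. Each other rule of these groups removes a bounded number of clauses to expose trees for $a$ or $b$, and adds clauses for the conclusion. For instance, a tree for $(a=\num1)\ev1$ exposes $a\ev k$ and $\num1\ev k$. Return the former if $k=1$, and abort otherwise.

\emph{Replacement.} Use Lemma~\ref{lem:repl}.

\emph{Conversion.} For $c\hs c'$, adding or removing one $\beta$-clause or recursor clause gives operations in both directions between $c\ev n$ and $c'\ev n$. In a recursor step the third argument is a numeral. Supply its clean tree when adding the clause, and check the recorded value when removing it. The conversion rules follow.

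\emph{Recursor.} From $m\ev k$ and $h\,m\,(\cR\,g\,h\,m)\ev n$, Lemma~\ref{lem:repl} gives $h\,\num k\,(\cR\,g\,h\,\num k)\ev n$. Since $\suc m\ev k+1$, the recursor clause gives $\cR\,g\,h\,(\suc m)\ev n$. Finish with the equality clause.

\emph{Induction.} Read off $a\ev k$. Starting from the tree for $c[\z/x]$, call the step realizer with $x\mapsto\num j$ for $j=0,\dots,k-1$. The trees for $\Gamma$ serve in every call, because $x$ is not free in $\Gamma$. Then replace $\num k$ by $a$ using Lemma~\ref{lem:repl}.

\emph{Quantifier.} To introduce $\cA f$, return the infinitary clause whose $k$th subtree is the premise's output at $x\mapsto\num k$. To eliminate $\cA f$ at $a\ev k$, take the $k$th subtree and replace $\num k$ by $a$. To introduce $\neg\cA f$, replace $a$ by $\num k$ in the tree for $f\,a\ev0$. To eliminate $\neg\cA f$, read off $k$ and a tree for $f\,\num k\ev0$, and call the second realizer at $x\mapsto\num k$.
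\end{proof}

A \emph{$\Pi$-sequent} has the form $\vec x\N,\pi_1,\dots,\pi_l\vdash\pi$, where $\pi$ and the $\pi_j$ are $\Pi_1$ formulas whose free variables are among $\vec x$. It is \emph{true} if, at every tuple of numerals, the truth of all the $\pi_j$ implies the truth of $\pi$.

\begin{lem}
\label{lem:piseq}
\leavevmode
\begin{enumerate}
\item An arithmetical sentence is true if it has a clean tree with value $1$, and false if it has one with value $0$.
\item From any $\Pi$-sequent one can compute a realizer of it. That realizer is clean if the sequent is true.
\end{enumerate}
\end{lem}

\begin{proof}
For a closed PR formula, search for an RGA derivation of it or of its negation, and apply Lemma~\ref{lem:rules}. This computes a clean tree with the correct value. Part~1 for PR formulas follows by Lemma~\ref{lem:det}(1), and the general case follows by induction on the sentence.

For part~2, let $\pi$ be $\forall z.\,D(\vec x,z)$. The realizer reads values $\vec n$ from the trees for $\vec x\N$ and ignores its other inputs. It forms a tree for $\pi(\vec{\num n})\ev1$ by the infinitary clause. If $D(\vec{\num n},\num k)$ is true, the $k$th subtree is a $\beta$-clause over a clean tree for that sentence. Otherwise the $k$th subtree is an abort leaf. Lemma~\ref{lem:repl} then replaces the numerals by the terms $\vec x\theta$, one at a time. The output is a tree whether or not the sequent is true.

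Suppose that the inputs are clean. By Lemma~\ref{lem:repl} and part~1, every $\pi_j(\vec{\num n})$ is true. If the sequent is true, then so is $\pi(\vec{\num n})$, and no abort leaf is used.
\end{proof}

\section{A self-verifying $\Pi_1$ checker}
\label{sec:pi}

Let $\mathit{neg}(c)$ be a PR term that maps $\quo A$ to $\quo{\neg A}$.

\begin{thm}
\label{thm:pi}
Let $Z$ be an r.e.\ set of true $\Pi_1$ sentences. There are an r.e.\ extension $\cV$ of RGA, with a decidable proof relation, and a $\Pi_1$ checker $\chk$ such that:
\begin{enumerate}
\item $\cV$ derives every member of $Z$, and every arithmetical sentence that $\cV$ derives is true;
\item $\chk$ is an exact L\"ob checker for $\cV$;
\item $\cV$ derives $\Con$, and it derives the single entailment
\[
u\N,\ v\N,\ c\N,\ \chk(u,c),\ \chk(v,\mathit{neg}(c))\vdash\false .
\]
\end{enumerate}
\end{thm}

The system has the derivability conditions for its own checker as axioms. The difficulty is to prove these self-referential axioms true.

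\subsection{The system}

Let $\mathit{Halt}(e,p,c,z)$ be a PR formula saying that program $e$ halts on input $(p,c)$ within $z$ steps. Let $\mathit{Ok}(c)$ be a PR formula saying that $c$ codes a well-formed term other than $\false$. For each number $e$ put
\[
\chk_e(p,c):=\forall z.\,\bigl(\mathit{Ok}(c)\land\neg\mathit{Halt}(\num e,p,c,z)\bigr),\qquad
\boxdot_eA:=\exists q.\,\chk_e(q,\quo A).
\]

\begin{defi}
An \emph{$e$-derivation} is a finite derivation by the rules of RGA from the following axioms. A derivation records its rule instances and the labels of its axioms, and it is identified with its code.
\begin{enumerate}
\item[(A0)] $\emptyset\vdash\pi$, labelled with a stage at which $\pi$ is enumerated into $Z$.
\item[(A1)] $\emptyset\vdash\chk_e(\num p,\quo A)$, labelled with an $e$-derivation $p$ of $\emptyset\vdash A$.
\item[(A2)] $u\N,v\N,\chk_e(u,\quo{A_1}),\chk_e(v,\quo{A_2})\vdash\chk_e(\mathit{cut}(u,v),\quo B)$, labelled with $A_1$, $A_2$ and an $e$-derivation $q$ of $A_1,A_2\vdash B$.
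\item[(A3)] $v\N,\chk_e(v,\quo A)\vdash\chk_e(\mathit{up}(v),\quo{\boxdot_eA})$, labelled with $A$.
\item[(A4)] $u\N,v\N,c\N,\chk_e(u,c),\chk_e(v,\mathit{neg}(c))\vdash\forall z.\,\false$.
\end{enumerate}
Here $\mathit{cut}$ and $\mathit{up}$ are fixed PR terms with $e$ and the label as suppressed numeral parameters. They assemble codes without checking them. The term $\mathit{cut}$ joins derivations of $\emptyset\vdash A_1$ and $\emptyset\vdash A_2$ to $q$ by one weakening and two cuts. The term $\mathit{up}$ maps $p$ to the axiom (A1) with label $p$, followed by the RGA steps that derive $\num p\N$ and introduce $\boxdot_eA$.
\end{defi}

A label has a smaller code than any derivation that carries it. So the definition is an ordinary induction, and being an $e$-derivation is decidable uniformly in $e$.

All the axioms are $\Pi$-sequents. Lemmas~\ref{lem:rules} and~\ref{lem:piseq} therefore compute a realizer $\rho(p)$ for every $e$-derivation $p$, whether its axioms are true or false. The realizer of an axiom depends on its sequent and not on its label. When $p$ has no hypotheses, let $\mathit{tree}(p)$ be the output of $\rho(p)$ at the environment $\theta_0$ that assigns $\z$ to every variable.

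By the recursion theorem, choose $e$ so that program $e$ behaves as follows on input $(p,c)$.
\begin{quote}
Halt unless $c$ codes a term $A$ and $p$ is an $e$-derivation of $\emptyset\vdash A$. Otherwise search the nodes of $\mathit{tree}(p)$, and halt if and only if an abort leaf is found.
\end{quote}
Fix this $e$ and drop it from the notation. Let $\cV$ derive $\Gamma\vdash c$ when some derivation concludes $c$ from the well-formed members of $\Gamma$. Then $\cV$ is an r.e.\ extension of RGA. The choice of $e$ gives
\begin{equation}
\label{eq:meaning}
\chk(\num p,\quo A)\text{ is true}\iff p\text{ is a derivation of }\emptyset\vdash A\text{ and }\mathit{tree}(p)\text{ is clean}.
\end{equation}
The conjunct $\mathit{Ok}$ does not disturb this equivalence, because $(\false)\ev1$ has no clean tree.

\subsection{Soundness}

\begin{lem}
\label{lem:sound}
Every axiom used in a derivation $d$ is true, and hence $\rho(d)$ is clean.
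\end{lem}

\begin{proof}
The second claim follows from the first by Lemmas~\ref{lem:rules} and~\ref{lem:piseq}(2). The first is proved by induction on the code of $d$. The axioms (A0) are true by assumption.

For (A1), the label $p$ is smaller than $d$. By the induction hypothesis $\mathit{tree}(p)$ is clean, and \eqref{eq:meaning} applies.

For (A2), the label $q$ is smaller than $d$, so $\rho(q)$ is clean. Suppose that the hypotheses are true at numbers $p_1$ and $p_2$. By \eqref{eq:meaning}, these are derivations of $A_1$ and $A_2$ with clean trees. Then $\mathit{cut}(p_1,p_2)$ is a derivation of $\emptyset\vdash B$. By the treatment of weakening and cut in Lemma~\ref{lem:rules}, its tree is the output of $\rho(q)$ on $\theta_0$, $\mathit{tree}(p_1)$ and $\mathit{tree}(p_2)$. This output is clean, so the conclusion is true by \eqref{eq:meaning}.

For (A3), suppose that $\chk(\num p,\quo A)$ is true. Then $p$ is a derivation of $A$, so $\mathit{up}(p)$ is a derivation of $\boxdot A$. The only axiom that $\mathit{up}(p)$ uses is the sentence just supposed true. Hence $\rho(\mathit{up}(p))$ is clean, and \eqref{eq:meaning} gives the conclusion.

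For (A4), true hypotheses would give clean trees for $A\theta_0\ev1$ and $A\theta_0\ev0$, where $c=\quo A$. Lemma~\ref{lem:det}(1) excludes this.
\end{proof}

The numbers $p_1$ and $p_2$ in (A2) may be much larger than $d$, so the induction hypothesis says nothing about them. The universal quantifier in the checker supplies the missing fact, namely that their trees are clean. This is the point at which the argument would fail for the ordinary checker.

\begin{proof}[Proof of Theorem~\ref{thm:pi}]
Part~1 follows from (A0), Lemma~\ref{lem:sound} and Lemma~\ref{lem:piseq}(1). In particular, $\cV$ is consistent.

If $A$ is ill formed or is $\false$, RGA refutes $\mathit{Ok}(\quo A)$. Using the instance $z=\z$, it then refutes $\chk(p,\quo A)$ at a variable $p$. This gives $\Con$, and (A4) gives the rest of part~3.

For part~2, suppose first that $p$ is a derivation of $\emptyset\vdash A$. Then $\chk(\num p,\quo A)$ is an axiom (A1). If $p$ is not such a derivation, program $e$ halts on $(p,\quo A)$, so RGA refutes a numeral instance of the matrix and hence $\chk(\num p,\quo A)$. Thus the checker is exact. Substitution instances of (A2) and (A3) give NEC2 and D3 at well-formed terms, since the PR terms $\mathit{cut}$ and $\mathit{up}$ provably take numbers to numbers. Apply Lemma~\ref{lem:crit}.
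\end{proof}

By Theorem~\ref{thm:pos}(2), $\cV$ is not closed under Markov's rule. So the closure hypothesis of that theorem cannot be omitted.

\section{Related work}
\label{sec:related}

\paragraph{Nonstandard provability predicates.}
Feferman's predicate~\cite{feferman} is the nearest classical relative of Theorem~\ref{thm:pi}. It also guards a proof by a $\Pi_1$ condition, and it loses D3. Arai~\cite{arai} constructed Rosser predicates that keep D2 and others that keep D3. The conjunct $\mathit{Ok}$ is Mostowski's device~\cite{mostowski}. On its own it makes the consistency sentence trivial at the cost of EXPL and D2; the content of Theorem~\ref{thm:pi} is that every condition is retained. Kurahashi~\cite{kurahashi} and Kogure and Kurahashi~\cite{kk} give recent analyses of which weak conditions still yield the classical second theorem. L\"ob's theorem excludes any classical predicate with all the properties obtained here.

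\paragraph{Self-verifying systems.}
Willard's theories~\cite{willard} also have self-referential axioms, and they verify themselves by being arithmetically weak, as does Pakhomov's set theory~\cite{pakhomov}. Those results concern natural consistency statements, which the present ones do not. The systems here prove every primitive recursive function total and have induction for all formulas.

\paragraph{Non-classical logics and truth.}
Beklemishev and Shamkanov~\cite{bs} prove an abstract second theorem for consequence relations. They give a contraction-free modal system in which its formalized version fails, and they note the lack of mathematical examples. The two systems here keep contraction. With $\boxdot\neg A$ as refutability they meet conditions C1--C4 of~\cite{bs} except for the antitonicity of refutability, and the unformalized theorem fails in them.

The operator ``provable and true'' is standard~\cite{boolos}. It is expressed by a single predicate in PKF, the partial Kripke--Feferman theory~\cite{hh}, where truth is a new primitive. The same holds in coherent arithmetic, which defines its own truth predicate but has neither negation nor a universal quantifier; see Sterling and Ye~\cite{sy}. The truth predicate for RGA discussed in~\cite[\S4.6]{ford} does not serve this purpose, since $A$ need not entail the truth of $A$. I know of no earlier arithmetical predicate with the properties in Theorem~\ref{thm:pi} for a sound r.e.\ arithmetic with negation and both quantifiers.

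\paragraph{The tools.}
Abstracting maximal free subterms is Hughes's supercombinator construction~\cite{hughes}. The use of an $\eta$-clause to make combinators translate to themselves is classical~\cite{hs}, as are continuation passing and self-interpretation up to $\beta$-equality~\cite{barendregt}. Section~\ref{sec:interp} combines these ideas to obtain a finite basis, preservation of head steps and idempotence at once. The trees of Section~\ref{sec:trees} are realizers in the sense of Kleene and Nelson~\cite{kleene,nelson}, modelled on the $\omega$-semantics used in~\cite{ford}. The distinction between trees and clean trees follows the distinction between potential and actual realizers~\cite{troelstra}, and the abort leaf resembles Girard's daimon~\cite{girard}.

\section{Conclusion}

In grounded arithmetic the second incompleteness theorem depends on the form of the checker as well as on the derivability conditions. Over all consistent extensions of RGA, the conditions suffice for $\Sigma_1$ checkers and do not suffice for $\Pi_1$ checkers, even when the extension is arithmetically sound and r.e.\ and the checker is exact. For unrestricted checkers they do not suffice in RGA itself.

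\paragraph{Open questions.}
\begin{itemize}
\item Does RGA itself derive $\Con$ for some \emph{arithmetical} L\"ob checker? Theorem~\ref{thm:rga} keeps the system and Theorem~\ref{thm:pi} keeps the checker arithmetical, but neither does both.
\item Does Theorem~\ref{thm:rga} hold for Inductive Grounded Arithmetic? Its additional rule mentions a particular fixed-point term, so the proof of Lemma~\ref{lem:lift}(3) does not cover it.
\end{itemize}

\end{document}
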